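# LAPLACIAN MINIMIZATION WITH ARBITRARILY MANY CONSTRAINTS ON CONNECTED REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We minimize the Laplacian energy of an unweighted graph, plus a linear term, subject to one linear equality constraint on each of $m$ disjoint connected sets of vertices. When the minimizer is unique, a randomized splitting scheme finds it to accuracy $\varepsilon$ in a nearly linear number of arithmetic operations, times $\log(1/\varepsilon)$. This holds for every $m$ and for sets of any shape. If the graph has bounded degree, the sets partition it, and the constraints prescribe their totals, then bounds on the variables and separable Lipschitz convex terms can be added at almost linear cost. This covers Tobler's pycnophylactic interpolation on connected regions, including its nonnegativity condition. Dropping connectedness would give an almost linear solver for general sparse linear systems.

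AMS Subject Classification: 65F10, 65F08, 90C20, 68Q25

Key Words: Constrained minimization, Saddle point systems, Graph Laplacians, Aggregated data.

## §1. Introduction

This paper concerns the cost of solving the following problem.

**Problem 1:** Minimize $\frac12x^TAx-r^Tx$ over real $n$-vectors $x$ with $E^Tx=s$.

The matrix $A$ is symmetric and nonnegative definite, and $E$ has $m$ independent columns. If the minimizer is unique, Problem 1 is equivalent to the next one.

**Problem 2:** Find $(x_*,\lambda_*)$ satisfying $Ax+E\lambda=r$ and $E^Tx=s$.

A large class of convergent schemes for Problem 2 was given in [Dyn, Ferguson]. Each uses an easily inverted approximation $B$ of $A$. In residual form, one iteration is as follows.

**Step 1:** Set $\hat x=x+B^{-1}(r-Ax-E\lambda)$.

**Step 2:** Solve $(E^TB^{-1}E)\delta=E^T\hat x-s$.

**Step 3:** Replace $(x,\lambda)$ by $(\hat x-B^{-1}E\delta,\ \lambda+\delta)$.

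The matrix in Step 2 is dense, and for this reason Dyn and Ferguson recommend their schemes only for $m\ll n$. Their motivation was the problem of [Tobler], in which $A$ is a discrete Laplacian and each constraint prescribes the total of $x$ over a geographical region. A map can have very many regions, of very different sizes and shapes.

We remove the restriction on $m$ for Laplacians with connected regions. Let $N$ be the size of the problem as defined in section 2. For an unweighted graph, $N$ is proportional to the number of vertices and edges. In section 3 we solve Problem 2 for disjoint connected regions in an expected
$$O\big(N\log^{O(1)}N\,\log(1/\varepsilon)\big)$$
operations. Regions with bounded overlap are also allowed, at a cost proportional to the condition number of the scaled constraints.

Tobler also required $x\ge0$. In section 4 we therefore consider a third problem.

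**Problem 3:** Given a partition into regions $\Omega_i$, positive masses $d_v$, and convex functions $\varphi_v$ on intervals $I_v$, minimize $\frac12x^TAx+\sum_v\varphi_v(x_v)$ subject to $x_v\in I_v$ and $\sum_{v\in\Omega_i}d_vx_v=s_i$.

For a Laplacian with connected regions, and with intervals and Lipschitz constants bounded by $U$, we solve it to additive accuracy $\varepsilon$ in $N^{1+o(1)}\log^3(U/\varepsilon)$ operations. Here the masses are scaled to dominate the degrees and are counted in $N$. Section 5 explains the role of the assumptions, and section 6 returns to aggregated data.

Both algorithms rest on one balance. Cut each region along a spanning tree into blocks of size about $2^j$, and move the constraint coefficients of each block to a single vertex. The resulting problem can be reduced to size about $N/2^j$, while the error committed can be corrected in about $2^j$ iterations. Every scale therefore costs about $N$.

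The schemes above are now studied as constraint preconditioners [Keller, Gould, Wathen]. Inexact versions appear in [Bank, Welfert, Yserentant], and [Benzi, Golub, Liesen] is a survey. Combining the Laplacian solver of [Spielman, Teng] with conjugate gradients in Step 2 gives a bound of about $mN$. Energy minimization under prescribed local averages is treated at near-linear cost in [Owhadi], for hierarchies of well-shaped cells. Small graphs that preserve a Laplacian pseudoinverse on a given subspace exist by [Li, Schild], whose almost linear construction is for coordinate subspaces. The constraint $x\ge0$, without equality constraints, is handled in nearly linear time in [Chen, Peng, Wang]. We know of no earlier almost linear bound for Problem 2 or Problem 3 with arbitrary connected regions, even on a planar grid.

## §2. Preliminaries

We count exact arithmetic operations and comparisons. A symmetric matrix $L$ indexed by $V=\{1,\dots,n\}$ is called SDDM if
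$$x^TLx=\sum_{u<v}w_{uv}(x_u-x_v)^2+\sum_vw_vx_v^2$$
with nonnegative weights. It may be singular. The pairs with $w_{uv}>0$ are its edges. Our assumptions are the following.

- (a) $A$ is symmetric and $L\preceq A\preceq cL$, for a given SDDM matrix $L$ and a given $c\ge1$.
- (b) Column $e_i$ of $E$ is supported in a given region $\Omega_i\subseteq V$ which has a spanning tree of edges of weight at least $1$. No vertex lies in more than $p$ regions.
- (c) Masses $d_v\ge\max(1,L_{vv})$ are given, and $D=\operatorname{diag}(d_v)$. The constraints are scaled so that $e_i^TD^{-1}e_i=1$, and $E^TD^{-1}E\succeq\alpha^2I$ for a given $\alpha\in(0,1]$.
- (d) $\ker A\cap\ker E^T=\{0\}$.

For disjoint regions, $p=\alpha=1$. The size of the problem is
$$N=\operatorname{nnz}(A)+\operatorname{nnz}(L)+\sum_vd_v,$$
where nnz counts nonzero entries. We may assume $N\ge16$ and $m\ge1$. Constants may depend on $c$ and $p$. The symbol $\tilde O$ hides powers of $\log(N/\alpha)$, and $\asymp$ means equality up to constant factors. We write $|x|$ for the Euclidean norm and $\|x\|_D^2=x^TDx$.

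Fix the trees in (b), and put
$$\mathcal E_i(x)=\sum_{uv\text{ in the tree of }\Omega_i}(x_u-x_v)^2,\qquad \operatorname{vol}_i=\sum_{v\in\Omega_i}d_v .$$
Then $\sum_i\mathcal E_i(x)\le p\,x^TLx$.

Walk around the tree of $\Omega_i$ depth first, using each edge at most twice. For $v\in\Omega_i$, let $t(v)$ be the number of steps taken before the first visit to $v$, plus the total mass of the vertices discovered before $v$. Thus $0\le t(v)<3\operatorname{vol}_i$.

A *block of level* $j$ is a maximal subset of $\Omega_i$ on which $\lfloor t(v)/2^j\rfloor$ is constant. Its *root* is its last discovered vertex. We write $\rho_{ij}(v)$ for the root of the block containing $v$. The blocks are nested, and those of level $0$ are single vertices.

Let $j_i$ be the least integer with $2^{j_i}\ge3\operatorname{vol}_i$. At level $j_i$ the region is a single block, with root $o_i$. Call the region *active* at the levels $j<j_i$. Put $V_0=V$, and for $j\ge1$ let $V_j$ be the set of roots of level $j$ of the active regions. With $J=\max_i j_i$ we have
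$$V_0\supseteq V_1\supseteq\dots\supseteq V_J=\emptyset,\qquad 4\le 2^J<6N .$$

**Lemma 2.1:** The active regions have at most $6pN/2^j$ blocks of level $j$ in all. For every $i$, $j$ and $x$,
$$\sum_{v\in\Omega_i}d_v\big(x_v-x_{\rho_{ij}(v)}\big)^2\le2\cdot4^j\,\mathcal E_i(x).\tag{1}$$

**Proof:** An active region has at most $\lceil3\operatorname{vol}_i/2^j\rceil\le6\operatorname{vol}_i/2^j$ blocks, which gives the count.

Associate with a block the part of the walk between the discoveries of its first and last vertices. This part has fewer than $2^j$ steps, and the vertices of the block other than the root have total mass less than $2^j$. By the Cauchy–Schwarz inequality, the block contributes to (1) at most $4^j$ times the sum of the squared differences along its part of the walk. These parts share no steps, so summing proves (1). ∎

Define $E_j$ as follows. If region $i$ is active at level $j$, column $i$ of $E_j$ represents the functional $x\mapsto\sum_vE_{vi}\,x_{\rho_{ij}(v)}$. Otherwise the column is zero. Thus $E_0=E$ and $E_J=0$, and $E_j$ has $O(N/2^j)$ nonzero entries, all in the rows $V_j$.

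To justify discarding inactive regions, we add a diagonal term to $L$. Define the SDDM matrix $M$ by
$$x^TMx=x^TLx+\sum_i\gamma_ix_{o_i}^2,\qquad\gamma_i=4^{-j_i}(\mathbf 1^Te_i)^2 .$$

**Lemma 2.2:** Under assumptions (a)–(d), $M$ is positive definite, and
$$L\preceq M\preceq(2+p)D,\qquad M\preceq(1+4p)L+EE^T,\tag{2}$$
$$|(E-E_j)^Tx|^2\le4p\cdot4^j\,x^TMx\qquad(j\ge0).\tag{3}$$

**Proof:** We have $L\preceq2D$ and $\gamma_i\le4^{-j_i}\operatorname{vol}_i\le1$. This proves the first part of (2). By the Cauchy–Schwarz inequality and (1),
$$\Big(\sum_vE_{vi}\big(x_v-x_{\rho_{ij}(v)}\big)\Big)^2\le2\cdot4^j\mathcal E_i(x).\tag{4}$$
For $j=j_i$ the sum is $e_i^Tx-(\mathbf 1^Te_i)x_{o_i}$. Hence
$$\gamma_ix_{o_i}^2\le(e_i^Tx)^2+4\mathcal E_i(x),\qquad(e_i^Tx)^2\le4^{j_i}\big(4\mathcal E_i(x)+2\gamma_ix_{o_i}^2\big).$$
Summing the first inequality completes (2). To obtain (3), use (4) for the active regions and the second inequality for the others.

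Finally, $x^TMx=0$ implies $Ax=0$ by (a), and $E^Tx=0$ by (3) with $j=J$. So $x=0$ by (d). ∎

We use the following published result.

**Theorem 2.3** [Durfee et al., algorithm ApxPartialCholesky]**:** Let $G$ be a nonsingular SDDM matrix indexed by $W$. Let $W'\subseteq W$ and $0<\eta,\zeta\le\frac12$. With probability at least $1-\zeta$, one can compute in $\operatorname{nnz}(G)\,\eta^{-2}\log^{O(1)}(|W|/\zeta)$ operations matrices $Y$ and $G'$ such that
$$e^{-\eta}G\preceq YY^T+(0\oplus G')\preceq e^{\eta}G .$$
The columns of $Y$ are indexed by $W\setminus W'$, and its rows in $W\setminus W'$ form a lower triangular matrix after reordering. The matrix $G'$ is SDDM, is indexed by $W'$, and has $O(|W'|\eta^{-2}\log(|W|/\zeta))$ nonzero entries.

The cited statement is for Laplacians of connected graphs. The form above follows by adjoining a ground vertex which is never eliminated. The extreme cases $W'=W$ and $W'=\emptyset$ are in [Spielman, Srivastava] and [Kyng, Sachdeva].

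**Corollary 2.4:** With probability at least $1-N^{-2}$, one can compute in $\tilde O(N)$ operations a matrix $T$ and SDDM matrices $M_j$ indexed by $V_j$, $0\le j<J$, such that

1. $T$ is lower triangular in an ordering in which every $V_j$ is a final segment, and $cM\preceq TT^T\preceq4cM$;
2. $M_j$ and the $V_j\times V_j$ block of $T$ have $\tilde O(N/2^j)$ nonzero entries;
3. $u^TM_ju$ is within a factor $2$ of $\min\{x^TMx:\ x|_{V_j}=u\}$.

**Proof:** Start from $M_0=M$. Apply Theorem 2.3 to $M_j$ with $W'=V_{j+1}$, $\eta=(\log2)/J$ and $\zeta=N^{-3}$, obtaining $Y_j$ and $M_{j+1}$. The matrix $M_{j+1}$ is the exact Schur complement of $Y_jY_j^T+(0\oplus M_{j+1})$ on $V_{j+1}$. Schur complements preserve the order $\preceq$, and the errors multiply to at most $2$. This proves statement 3.

In the same way $\sum_jY_jY_j^T$, with the $Y_j$ padded by zeros, is within a factor $2$ of $M$. Take $T=\sqrt{2c}\,[Y_0,\dots,Y_{J-1}]$. Stage $j$ costs $\tilde O(N/2^j)$ by Lemma 2.1, and summing over the later stages gives statement 2. ∎

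## §3. Solution of the Equality Constrained Problem

Suppose that the construction of Corollary 2.4 has succeeded, and take $B=TT^T$. By (a) and (2),
$$A\preceq B,\qquad x^TAx\ge\theta\,x^TBx\ \text{ if }E^Tx=0,\qquad\theta=\frac1{4c(1+4p)} .\tag{5}$$
Put $R=T^{-1}E$, so that the matrix of Step 2 is $S=R^TR$. By (2), (c), and (3) with $j=J$,
$$\beta^2I\preceq S\preceq O(N^2)I,\qquad\beta=\frac{\alpha}{\sqrt{4c(2+p)}} .\tag{6}$$

Although $S$ can be dense and ill conditioned, its factor $R$ has the decomposition
$$R=\sum_{j=0}^{J-1}R_j,\qquad R_j=T^{-1}(E_j-E_{j+1}),\qquad\|R_j\|\le6\sqrt p\,2^j .\tag{7}$$
For the norm bound, apply (3) at levels $j$ and $j+1$ to $x=T^{-T}y$, and note that $x^TMx\le|y|^2$.

Since $V_j$ is a final segment, $R_j$ involves only the $V_j\times V_j$ block of $T$. Its nonzero rows lie in $V_j$, and its nonzero columns belong to active regions. Thus a product with $R_j$ or $R_j^T$ costs $\tilde O(N/2^j)$.

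We now need an iteration which uses each term about as often as its norm. This aim is that of gradient sliding [Lan, Ouyang]. The iteration below is a randomized block form of the forward-backward-forward step of [Tseng].

**Lemma 3.1:** Let $P_0=I,P_1,\dots,P_{J-1}$ be coordinate projections. Let $K_j=P_jK_jP_j$ be skew-symmetric, with $\|K_j\|\le a_j$ and $a_j\ge1$. Put $a=\sum a_j$, let $0<\beta\le1$, and let $z_*$ solve $(\beta I+\sum K_j)z_*=b$.

Given vectors $z_j$ in the ranges of the $P_j$, define
$$z=\Big(\beta I+\sum_ja_jP_j\Big)^{-1}\Big(b+\sum_j(a_jI-K_j)z_j\Big),\qquad\Delta_j=z_j-P_jz .\tag{8}$$
Choose one index $j$ with probability $a_j/a$, and replace $z_j$ by $z_j-\frac12(I-K_j/a_j)\Delta_j$. Then $W=\sum_j|z_j-P_jz_*|^2$ satisfies
$$\mathbb E\,W_{\rm new}\le\Big(1-\frac\beta{4Ja}\Big)W .$$

**Proof:** If all $z_j=P_jz_*$, then $z=z_*$. We may therefore subtract this solution and assume $b=z_*=0$. By (8),
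$$\sum_j(a_jI-K_j)\Delta_j=\Big(\beta I+\sum_jK_j\Big)z .$$
Substituting $z_j=\Delta_j+P_jz$ and using skew symmetry, we find
$$\sum_jz_j^T(a_jI-K_j)\Delta_j=\sum_ja_j|\Delta_j|^2+\beta|z|^2 .$$
Skew symmetry also gives $|(I-K_j/a_j)\Delta_j|^2\le2|\Delta_j|^2$. Expanding the square,
$$\mathbb E\,W_{\rm new}\le W-\frac1a\Big(\frac12\sum_ja_j|\Delta_j|^2+\beta|z|^2\Big).$$
Since $W\le2\sum_j|\Delta_j|^2+2J|z|^2$, the expression in parentheses is at least $\beta W/(4J)$. ∎

**Lemma 3.2:** Fix a constant $\eta>0$. Given $g$, put $\delta_*=S^{-1}g$. In an expected $\tilde O(N/\alpha)$ operations one can compute $\delta$ with
$$\mathbb E|R(\delta-\delta_*)|\le\eta|R\delta_*| .$$

**Proof:** We first approximate $h=(S+\beta^2I)^{-1}g$. Apply Lemma 3.1 with
$$K_j=\begin{bmatrix}0&-R_j\\R_j^T&0\end{bmatrix},\qquad a_j=6\sqrt p\,2^j,\qquad b=\begin{bmatrix}0\\g/\beta\end{bmatrix},\qquad z_*=\begin{bmatrix}Rh/\beta\\h\end{bmatrix}.$$
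Here $P_j$ keeps the coordinates in $V_j$ and those of the regions active at level $j$.

Start from $z_j=0$, so that $W\le J(1+\|R\|^2/\beta^2)|h|^2$. After $\tilde O(a/\beta)$ steps, the second component $\tilde h$ of $z_0$ satisfies $\mathbb E|\tilde h-h|\le|h|/4$.

The matrix inverted in (8) is diagonal, and we store the vector on which it acts. A step with index $j$ reads and changes this vector only in the range of $P_j$, using two products with $K_j$. The expected cost of a step is therefore
$$\sum_j\frac{a_j}a\,\tilde O(N/2^j)=\tilde O(N/a).$$
So $\tilde h$ costs $\tilde O(N/\beta)$ in expectation.

Now start from $\delta=0$, and repeatedly add to $\delta$ this approximation of $(S+\beta^2I)^{-1}(g-S\delta)$. The exact correction has norm at most $|\delta-\delta_*|$, and by (6) it would at least halve the error. The computed correction therefore multiplies the expected error by at most $\frac34$. By (6), $O(\log(N/\alpha))$ repetitions suffice. ∎

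We measure errors in Problem 2 by the norm
$$\|(x,\lambda)\|_*^2=x^TAx+|E^Tx|^2+|\lambda|^2 .$$

**Theorem 3.3:** Assume (a)–(d), and let $0<\varepsilon\le\frac12$. In an expected $\tilde O(\alpha^{-1}N\log(1/\varepsilon))$ operations one can compute $(x,\lambda)$ such that, with probability at least $1-1/N$,
$$\|(x-x_*,\lambda-\lambda_*)\|_*\le\varepsilon\,\|(x_*,\lambda_*)\|_* .$$
In particular, the cost for disjoint regions is $\tilde O(N\log(1/\varepsilon))$.

**Proof:** Run Steps 1–3 from $(0,0)$, using Lemma 3.2 with $\eta=\theta^2/80$ in Step 2. Let $Q$ be the orthogonal projection onto the range of $R$, and put
$$\hat A=T^{-1}AT^{-T},\qquad y=T^T(x-x_*),\qquad w=R(\lambda-\lambda_*).$$
Then $T^T(\hat x-x_*)$ equals $u=(I-\hat A)y-w$, and the right side in Step 2 is $R^Tu$. Hence $R\delta=Qu+\xi$, where $\xi$ lies in the range of $R$ and $\mathbb E|\xi|\le\eta|Qu|$. Step 3 gives
$$y_{\rm new}=(I-Q)(I-\hat A)y-\xi,\qquad w_{\rm new}=Q(I-\hat A)y+\xi .$$
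By (5), $\|I-\hat A\|\le1$ and $\|(I-Q)(I-\hat A)(I-Q)\|\le1-\theta$.

Put $y_1=|(I-Q)y|$, $y_2=|Qy|$, and $\Psi=y_1+4y_2+\frac\theta4|w|$. Since $\theta\le\frac1{20}$,
$$\Psi_{\rm new}\le(1-\theta)y_1+y_2+4|\xi|+\tfrac\theta4\big(y_1+y_2+|\xi|\big)\le\big(1-\tfrac{3\theta}4\big)\Psi+5|\xi| .$$
Also $|Qu|\le4\Psi/\theta$. Therefore $\mathbb E\,\Psi_{\rm new}\le(1-\theta/2)\Psi$.

By Lemma 2.2,
$$(1+4p)^{-1}M\preceq A+EE^T\preceq O(N^2)M .$$
Together with (6), this shows that $\Psi$ and the $*$-norm of the error agree within a factor $(N/\alpha)^{O(1)}$. By Markov's inequality, $O(\log(N/(\alpha\varepsilon)))$ iterations give the stated accuracy except with probability $1/(2N)$. The factorization fails with probability at most $N^{-2}$, and we abandon it if it exceeds its bounds on time or size. ∎

## §4. Solution of the Problem with Inequality Constraints

For Problem 3 we assume (a) and the following.

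- (e) The regions partition $V$, each has a spanning tree of edges of weight at least $1$, and $d_v\ge\max(1,L_{vv})$.
- (f) For some given $U\ge1$, each $I_v\subseteq[-U,U]$ is a closed interval, and $\varphi_v$ is convex and $U$-Lipschitz on $I_v$. An evaluation of $\varphi_v$ counts as one operation. The problem is feasible.

Then (b)–(d) hold with $p=\alpha=1$ for the scaled columns $e_i=D\mathbf 1_{\Omega_i}/\sqrt{\operatorname{vol}_i}$, so section 2 applies.

We borrow from [Chen, Peng, Wang] the plan of eliminating variables into univariate functions, and compressing these functions, inside an accelerated recursion. What is needed here is a sequence of preconditioners for which the elimination preserves the regional constraints.

Let $X_j$ be the space of vectors which are constant on the blocks of level $j$ of the active regions and zero on the other regions. Let $\Pi_j$ be the $D$-orthogonal projection onto $X_j$. For $u$ indexed by $V_j$, let $\bar u\in X_j$ have the values $u$ at the roots. Put $H_0(x)=x^TAx$.

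**Lemma 4.1:** With probability at least $1-1/N$, one can construct in $\tilde O(N)$ operations positive definite quadratic forms $H_j$, $j\ge1$, satisfying
$$H_j(x)=4^{-j}\|x-\Pi_jx\|_D^2+H_j(\Pi_jx).\tag{9}$$
There is a constant $c_1\ge1$ such that, for all $j\ge0$ and $k\ge1$, we have $H_j(x)\le c_1\|x\|_D^2$ and
$$c_1^{-1}H_{j+k}(x)\le H_j(x)\le c_14^kH_{j+k}(x)\qquad\text{if }E^Tx=0 .\tag{10}$$
For $j<J$, the gradient of $H_j$ on $X_j$ with respect to the block values costs $\tilde O(N/2^j)$ operations.

**Proof:** On an inactive region, (1) gives
$$\sum_{v\in\Omega_i}d_vw_v^2\le4^{j_i}\big(4\mathcal E_i(w)+2\gamma_iw_{o_i}^2\big).$$
Using (1) directly on the active regions, we obtain
$$\big\|w-\overline{w|_{V_j}}\big\|_D^2\le4^{j+1}w^TMw .\tag{11}$$

Define
$$g_j(x)=\min_w\big[w^TMw+4^{-j}\|x-w\|_D^2\big],\qquad h_j(x)=\min_u\big[u^TM_ju+4^{-j}\|x-\bar u\|_D^2\big],$$
where $h_j(x)=4^{-j}\|x\|_D^2$ for $j\ge J$. Clearly $g_{j+k}\le g_j\le4^kg_{j+k}$. By (2), $g_0(x)\asymp x^TMx$, and so $g_0\asymp H_0$ on $\ker E^T$.

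By (11) and the triangle inequality, replacing $x-w$ by $x-\overline{w|_{V_j}}$ changes the first bracket by at most a constant factor. Minimizing over the entries of $w$ outside $V_j$, and using Corollary 2.4, gives $g_j\asymp h_j$. Thus the forms $h_j$ have the required bounds. They satisfy (9) by orthogonality.

It remains to make them computable for $1\le j<J$. Let $\sigma=4^{-j}$, and let $D_j$ be the diagonal matrix of block masses. On $X_j$ the matrix of $h_j$ is
$$\sigma D_j-\sigma^2D_j(M_j+\sigma D_j)^{-1}D_j .$$
Factor $M_j+\sigma D_j$ approximately by Theorem 2.3. Then $O(\log N)$ preconditioned Richardson steps define a fixed symmetric operator which approximates its inverse with relative error any prescribed constant multiple of $N^{-2}$.

Substitute this operator for the inverse, and extend the resulting form by (9) to define $H_j$. Since $h_j\asymp g_j\ge g_J\asymp4^{-J}\|x\|_D^2$, a small enough constant ensures $H_j\asymp h_j$. For $j\ge J$ take $H_j=h_j$. ∎

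The *gap* of a feasible point is its objective value minus the minimum. The next lemma is a form of the inexact accelerated proximal gradient method; compare [Schmidt, Le Roux, Bach].

**Lemma 4.2:** Let $f$ be a quadratic function on an affine space, whose Hessian lies between $\mu>0$ and $1$ with respect to an inner product norm $\|\cdot\|$. Let $h$ be continuous and convex on a compact convex subset $\mathcal K$. Suppose that $x^0\in\mathcal K$ has gap at most $\Gamma$ for $F=f+h$. Put
$$\Phi_y(u)=f(y)+f'(y)(u-y)+\tfrac12\|u-y\|^2+h(u).$$
Then a point with gap at most $\Gamma/8$ is obtained from $O(\mu^{-1/2})$ minimizations of functions $\Phi_y$ over $\mathcal K$, each to gap $\mu\Gamma/256$.

For every $y$ that occurs, $x^0$ has gap at most $7\Gamma/\mu$ for $\Phi_y$, and $y=x+\tau(x-x')$ with $x,x'\in\mathcal K$ and $0\le\tau\le1$.

**Proof:** Put $q=\sqrt\mu$ and $\varepsilon'=\mu\Gamma/256$, and start from $x=z=x^0$. In each step, form $y=(x+qz)/(1+q)$, find an approximate minimizer $\tilde x$ of $\Phi_y$, and replace $(x,z)$ by $(\tilde x,\ x+(\tilde x-x)/q)$. The points $y$ then have the stated form, with $\tau=(1-q)/(1+q)$.

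Let $x^+$ be the exact minimizer of $\Phi_y$, and put $z^+=x+(x^+-x)/q$. We have $F\le\Phi_y\le F+\frac{1-\mu}2\|\cdot-y\|^2$, and $\Phi_y$ is $1$-strongly convex. Hence $\|\tilde x-x^+\|^2\le2\varepsilon'$, and for $u\in\mathcal K$,
$$F(\tilde x)+\tfrac12\|u-x^+\|^2\le F(u)+\tfrac{1-\mu}2\|u-y\|^2+\varepsilon' .$$
Let $x_*$ minimize $F$, and take $u=(1-q)x+qx_*$. Then
$$u-x^+=q(x_*-z^+),\qquad u-y=q\Big(x_*-\frac{z+qx}{1+q}\Big).$$
Strong convexity of $F$ and convexity of the squared norm give
$$F(u)\le(1-q)F(x)+qF(x_*)-\tfrac\mu2q(1-q)\|x-x_*\|^2,$$
$$\tfrac{1-\mu}2\|u-y\|^2\le\tfrac\mu2(1-q)\big(\|z-x_*\|^2+q\|x-x_*\|^2\big).$$
With $\Psi=F(x)-F(x_*)+\frac\mu2\|z-x_*\|^2$, it follows that
$$F(\tilde x)-F(x_*)+\tfrac\mu2\|z^+-x_*\|^2\le(1-q)\Psi+\varepsilon' .$$
The new $z$ is within $\sqrt{2\varepsilon'}/q$ of $z^+$. Therefore
$$\sqrt{\Psi_{\rm new}}\le(1-q/2)\sqrt\Psi+q\sqrt\Gamma/8 .$$

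Initially $\Psi\le2\Gamma$. So $\Psi\le2\Gamma$ throughout, and $\Psi\le\Gamma/8$ after $O(1/q)$ steps. Finally, $\|y-x_*\|^2\le4\Gamma/\mu$ and $\|x^0-x_*\|^2\le2\Gamma/\mu$. The gap of $x^0$ for $\Phi_y$ is thus at most $\Gamma+\frac12\|x^0-y\|^2\le7\Gamma/\mu$. ∎

**Lemma 4.3:** Let $\varphi$ be convex and $\ell$-Lipschitz on a compact interval $I$. Let $t_0\in I$ and $\delta>0$. Let $\tilde\varphi$ be the piecewise linear interpolant of $\varphi$ at $t_0$, the ends of $I$, and the points $t_0\pm2^l\delta$ in $I$, $l=0,1,\dots$. Then $\tilde\varphi\ge\varphi$, the function $\tilde\varphi$ is convex and $\ell$-Lipschitz, and
$$\tilde\varphi\Big(\frac{t_0+t}2\Big)\le\frac{\varphi(t_0)+\varphi(t)}2+\ell\delta\qquad(t\in I).$$

**Proof:** Only the last inequality needs proof. For $|t-t_0|<\delta$ it follows from the Lipschitz bounds. Otherwise there is a node $t'$ between the midpoint and $t$. At the midpoint, $\tilde\varphi$ lies below the chord of $\varphi$ from $t_0$ to $t'$. That chord lies below the chord from $t_0$ to $t$. ∎

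**Lemma 4.4:** Let $\psi_C$ be finitely many convex piecewise linear functions on closed intervals $I_C\subseteq[-U,U]$, with $\nu$ pieces in all. Suppose that $\psi_C$ is $\Lambda d_C$-Lipschitz, where $d_C>0$. Put $d=\sum d_C$, let $0<\sigma\le1$, and define
$$\varphi(t)=\min\Big\{\sum_C\big[\psi_C(u_C)+\tfrac\sigma2d_C(u_C-t)^2\big]:\ u_C\in I_C,\ \sum_Cd_Cu_C=dt\Big\}.$$
Then $\varphi$ is convex and $(\Lambda+2U)d$-Lipschitz on its domain, which is an interval in $[-U,U]$. After $O(\nu\log2\nu)$ operations, a value of $\varphi$ costs $O(\log2\nu)$ operations and a minimizer costs $O(\nu)$.

**Proof:** Partial minimization preserves convexity. Under the constraint, the objective equals
$$\sum_C\big[\psi_C(u_C)+\tfrac\sigma2d_Cu_C^2\big]-\tfrac\sigma2dt^2 .$$
Let $u_C(\tau)$ minimize $\psi_C(u)+\frac\sigma2d_Cu^2-\tau d_Cu$ on $I_C$, and put $t(\tau)=\sum d_Cu_C(\tau)/d$. These functions of $\tau$ are continuous, nondecreasing and piecewise linear, with $O(\nu)$ breakpoints in all.

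The vector $u(\tau)$ is the minimizer for $t=t(\tau)$, and $d(\tau-\sigma t)$ is a subgradient of $\varphi$ there. The range $|\tau|\le\Lambda+U$ covers the whole domain, which proves the Lipschitz bound.

Between breakpoints, $t(\tau)$ is linear and $\varphi(t(\tau))$ is quadratic. Sort the breakpoints and tabulate the coefficients in one sweep. A binary search then finds $\tau$ from $t$. ∎

**Theorem 4.5:** Assume (a), (e) and (f), and let $0<\varepsilon\le\frac12$. With probability at least $1-1/N$, a feasible point of Problem 3 with gap at most $\varepsilon$ can be computed in
$$N\exp\!\big(O(\sqrt{\log N\log\log N})\big)\log^3(U/\varepsilon)$$
operations.

**Proof:** Fix $k=\lceil\sqrt{\log N\log\log N}\,\rceil$, and use the levels $j=0,k,2k,\dots$. Write $d_C$ for the mass of a block $C$. A *problem of level* $j$ asks to minimize
$$F(x)=\tfrac12H_j(x)+\sum_C\varphi_C(x_C)$$
over $x\in X_j$, subject to $x_C\in I_C$ and to the constraints of the active regions. Here $C$ runs over the blocks of level $j$ of these regions. Each $\varphi_C$ is convex and $\Lambda d_C$-Lipschitz on $I_C\subseteq[-U,U]$.

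Problem 3 has level $0$ with $\Lambda=U$. Problems of level $j\ge J$ have no variables. We describe a recursive procedure which, given $\Gamma$ and a feasible $x^0$ with gap at most $\Gamma$, returns a feasible point with gap at most $\frac34\Gamma$.

*Compression.* Replace each $\varphi_C$ by its interpolant from Lemma 4.3, with $t_0=x_C^0$ and $\delta=\Gamma/(16\Lambda N)$. The new objective satisfies $\tilde F\ge F$ and $\tilde F(x^0)=F(x^0)$. So $x^0$ has gap at most $\Gamma$ for $\tilde F$.

Evaluating $\tilde F$ at the midpoint of $x^0$ and a minimizer of $F$ gives $\min\tilde F\le\min F+\frac9{16}\Gamma$. It therefore suffices to reach gap $\Gamma/8$ for $\tilde F$.

*Acceleration.* Put $\omega=c_14^k$. Apply Lemma 4.2 to $\tilde F$ on the affine subspace of $X_j$ defined by the equality constraints, with
$$f=\tfrac12H_j,\qquad\|\cdot\|^2=\omega H_{j+k},\qquad\mu=\frac1{c_1\omega}.$$
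The directions of this subspace lie in $\ker E^T$, so (10) supplies the hypothesis. We must solve $O(2^k)$ subproblems. Up to an additive constant, each has the form
$$\omega^{-1}\Phi_y(u)=\tfrac12H_{j+k}(u)+\sum_C\psi_C(u_C),$$
where $\psi_C$ is $\tilde\varphi_C/\omega$ plus a linear function.

By Lemma 4.1 the linear coefficients cost $\tilde O(N/2^j)$ operations. They have size $O(NU)$, because the entries of $y$ are bounded by $3U$ and both forms are bounded by $c_1\|\cdot\|_D^2$.

*Elimination.* Put $\sigma=4^{-(j+k)}$ and $\Pi=\Pi_{j+k}$. By (9), the subproblem is to minimize
$$\tfrac12H_{j+k}(\Pi u)+\tfrac\sigma2\|u-\Pi u\|_D^2+\sum_C\psi_C(u_C).$$
A region which is active at level $j$ but not at level $j+k$ decouples from the rest. Its mean is prescribed, so Lemma 4.4 solves its part exactly.

On the remaining regions, the first term and the equality constraints depend only on the means of $u$ over the blocks of level $j+k$. Minimize within each such block, with its mean fixed, by Lemma 4.4. What remains is a problem of level $j+k$, with $\Lambda$ increased by $O(NU)$.

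Every feasible point of this reduced problem lifts to a feasible point with the same gap for $\Phi_y/\omega$. The point $\Pi x^0$ is feasible for the reduced problem, with gap at most $7\Gamma/(\mu\omega)$. We need gap $\mu\Gamma/(256\omega)$. Hence $O(\log(2/\mu))=O(k)$ recursive calls suffice. This completes the procedure.

*Cost.* The depth of the recursion is $\lceil J/k\rceil$, so $\Lambda=O(NU\log N)$ throughout. At level $0$ we only use $\Gamma\ge\varepsilon$, and each descent reduces $\Gamma$ by a factor at most $2^{O(k)}$. Thus $\Gamma\ge\varepsilon N^{-O(1)}$ throughout, and every interpolant has $O(\log(NU/\varepsilon))$ pieces.

Let $\mathcal T_j$ bound the cost of a call at level $j$, with $\mathcal T_j=0$ for $j\ge J$. For a constant $c_2\ge2$ and some $W=\tilde O(\log^2(U/\varepsilon))$, Lemmas 4.1 and 4.4 give
$$\mathcal T_j\le c_22^k\big(2^{-j}NW+k\,\mathcal T_{j+k}\big).$$
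Multiplying by $2^j$ and iterating,
$$\mathcal T_0\le2^k(c_2k)^{J/k+2}NW=NW\exp\!\big(O(\sqrt{\log N\log\log N})\big).$$

A feasible starting point is found by interpolating, in each region, between the lower and upper ends of the intervals. Its gap is $O(NU^2)$. So $O(\log(NU/\varepsilon))$ calls at level $0$ complete the computation. ∎

## §5. The Role of the Assumptions

Theorem 3.3 requires connected regions, and its cost grows with the edge weights and with $1/\alpha$. The following reduction, in the spirit of [Kyng, Zhang], shows what removing any of these features would entail.

**Theorem 5.1:** Suppose that Theorem 3.3 remained true, with an additional factor $N^{o(1)}$ in the cost, after any one of these changes:

1. the regions are disjoint but need not be connected;
2. $N$ is replaced by $n+\operatorname{nnz}(A)+\operatorname{nnz}(L)$, with a factor polylogarithmic in $\max d_v$ allowed;
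3. the factor $1/\alpha$ is replaced by one polylogarithmic in $1/\alpha$.

Let $G$ be any nonsingular matrix with $\nu$ nonzero entries, rows of unit length, and $\|G^{-1}\|\le\kappa$. Then a vector $z$ with $|Gz-b|\le\varepsilon|b|$ could be found, with probability $1-O(1/\nu)$, in an expected $\nu^{1+o(1)}\log^{O(1)}(\kappa/\varepsilon)$ operations.

**Proof:** Create a variable $x_{il}$ for each nonzero entry $G_{il}$. Join the variables of each column in a path, and likewise those of each row. Let $L_{\rm col}$ and $L_{\rm row}$ be the resulting Laplacians. Take $r=0$, and impose the row constraints
$$(Zx)_i:=\sum_lG_{il}x_{il}=b_i .$$
Their supports are disjoint, and $Z$ has orthonormal rows.

Given $x$, let $z_l$ be its first entry in column $l$, and put $\hat x_{il}=z_l$. Then $|x-\hat x|\le\nu(x^TL_{\rm col}x)^{1/2}$, so
$$|Gz-b|\le|Zx-b|+\nu\,(x^TL_{\rm col}x)^{1/2}.\tag{12}$$

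In case 1 take $A=L=L_{\rm col}$. The minimizer consists of copies of $G^{-1}b$, and it makes the right side of (12) vanish.

In case 2 take $A=L=wL_{\rm col}+L_{\rm row}$ with $w=16\nu^3\kappa^2/\varepsilon^2$. The regions are now connected. Comparison with the copies of $G^{-1}b$ shows that the minimizer has $w\,x^TL_{\rm col}x\le4\nu\kappa^2|b|^2$. It makes the right side of (12) at most $\varepsilon|b|/2$.

In case 3 take $A=L=L_{\rm col}+L_{\rm row}$, and also constrain the two ends of each column edge to be equal. The regions are connected and $p\le3$. The matrix $E$ is square, and (12) with $b=0$ gives $|x|\le(2\nu\kappa)^{O(1)}|E^Tx|$. Hence we may take $1/\alpha=(2\nu\kappa)^{O(1)}$. The only feasible point makes the right side of (12) vanish.

In each case take $D$ to be the least admissible multiple of $I$, and scale the constraints as in (c). Assumption (d) holds because $G$ is nonsingular. From $E\lambda_*=-Ax_*$ we get $\|(x_*,\lambda_*)\|_*\le(\nu\kappa/\varepsilon)^{O(1)}|b|$. By (12), it suffices to solve Problem 2 to relative accuracy $(\nu\kappa/\varepsilon)^{-O(1)}$. ∎

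No almost linear algorithm for general sparse systems is known.

## §6. Application to Aggregated Data

Consider a raster of $n$ square cells, two cells being adjacent when they share a side. Partition it into connected regions with given totals $s_i\ge0$. Tobler's problem is to minimize $\sum_{u\sim v}(x_u-x_v)^2$ subject to $\sum_{v\in\Omega_i}x_v=s_i$ and $x\ge0$.

**Corollary 6.1:** For every such partition, Tobler's problem can be solved to gap $\varepsilon$, with all constraints satisfied exactly, in $n^{1+o(1)}\log^3(U/\varepsilon)$ operations, where $U=\max(1,\max_is_i)$. Without the condition $x\ge0$, it can be solved to relative accuracy $\varepsilon$ in an expected $\tilde O(n\log(1/\varepsilon))$ operations. Both algorithms succeed with probability at least $1-1/n$.

**Proof:** Let $A=L$ be the Laplacian of the raster. Take $d_v=4$ and scale the constraints accordingly, so that $N=O(n)$. Apply Theorem 4.5 with $\varphi_v=0$ and $I_v=[0,s_i]$ for $v\in\Omega_i$. For the second statement apply Theorem 3.3. ∎

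Even the second statement cannot be obtained by preconditioning $A+EE^T$ with an SDDM matrix. Take the rows of a square raster as regions, and let $x$ be the centered horizontal coordinate. Then $x^T(A+EE^T)x\asymp n$. Replacing the entries of $x$ by their absolute values raises this form to order $n^2$, whereas it never increases an SDDM form. Every such preconditioner therefore leaves a condition number of order at least $n$.

Theorem 3.3 also applies to the finite element formulation in [Dyn, Ferguson]. Suppose that the angles of the triangulation are bounded below, and that the subregions are connected unions of triangles with disjoint interiors. After scaling, the stiffness matrix satisfies (a), with $L$ the unweighted Laplacian of the mesh. Taking $d_v=L_{vv}$, we have $p=O(1)$ and $N=O(n)$.

Suppose further that, for every $i$, the vertices belonging only to $\Omega_i$ contribute at least a fixed fraction $\alpha^2$ of $e_i^TD^{-1}e_i$. These rows of $E$ contribute a diagonal matrix to $E^TD^{-1}E$, so (c) holds. The smoothest finite element surface with the prescribed integrals is then computed in an expected $\tilde O(n\log(1/\varepsilon))$ operations, whatever the number of subregions.
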